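# A Short Proof of the Characterization of Finite Parallel Learning of Automatic Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Kinber characterized, in terms of characteristic samples, the sufficiently large automatic classes for which a finite learner, reading texts for $n$ different languages, can identify at least $m$ of them. We give a short, self-contained proof of their theorem, with the same bound on the size of the class. Sufficiency follows from one stopping test and one count. Necessity follows from one short induction and one greedy diagonalization.

*Keywords:* Inductive Inference, Automatic Classes, Parallel Learning, Characteristic Samples.

## 1. Introduction

In this paper, we revisit finite learning of *automatic* families of languages *in parallel*. In an automatic family, a single finite automaton decides from an index and a string whether the string belongs to the language with that index; learning of such families was first studied in [JLS12]. A *finite* learner [Gol67] reads positive data and makes one irrevocable conjecture. An $(m,n)$-learner does this for $n$ different languages at once and must be right on at least $m$ of them. This kind of learning was proposed for recursive functions in [KSVW95] and carried over to automatic families by Jain and Kinber [JK16].

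The central result of [JK16] is the following.

> An automatic class with at least $2n-m+1$ languages is finitely $(m,n)$-learnable iff one can delete at most $n-m$ languages so that every remaining language has a finite subset contained in no other remaining language.

We know of no proof other than the original one, in which both directions take considerable work. For necessity, a bipartite graph is built from the class, and the theorems of Hall and Kőnig are proved for it (Lemmas 22 and 23 of [JK16]). A construction with four invariants (Lemma 24) and two diagonalizations then settle the case $m=1$ (Theorem 25), and the changes needed for general $m$ are outlined (Theorem 28). For sufficiency (Theorem 29), a learner working in two stages computes a finite set of candidate languages and assigns the texts to nodes of their inclusion graph. Its errors are counted by decomposing them into chains.

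Our learner never compares languages under inclusion. Two examples show the idea. If we add $\emptyset$ to the class of all singletons, then one text may stay uninformative forever, and the learner has to give it up. If we add $\Sigma^*$ instead, then every text soon points to a singleton, but one text may do so misleadingly. In general, we give up one text for each deleted language of the first kind and accept one error for each deleted language of the second kind. No language is of both kinds, so the total loss is at most $n-m$.

For necessity, we work in the class itself and treat all $m$ at once. One short induction replaces the bipartite graph and both matching theorems. The construction with invariants is replaced by the observation that, when $j-1$ out of $j+1$ candidates are taken, two remain and the learner has guessed at most one of them.

Several ingredients are borrowed. The separate treatment of the languages that we call crowded, the use of $m-1$ additional texts, and the plan of replacing input languages by supersets, from larger to smaller, come from [JK16]. The induction in Lemma 7 is the exchange argument of the Gallai–Milgram theorem ([GM60]; see [BM08, Lemma 12.4]). We run it on the number of arcs, so that it applies to infinite classes. Describing disjoint chains by an injective map goes back to Fulkerson [Ful56]. Waiting until only one language fits the data is the usual method of finite learning from a single text [LZ92, Muk92, GdJ13].

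The paper is organized as follows. Section 2 fixes notation and records the only property of automatic families that we need. Section 3 defines the learning model. Section 4 proves necessity (Theorem 8) and sufficiency (Theorem 9).

## 2. Preliminaries

Languages are sets of strings over a finite alphabet $\Sigma$, and $\#\notin\Sigma$. We write $N$ for $\{0,1,2,\ldots\}$, $\subset$ for proper inclusion, and $\mathrm{card}(S)$ for the size of $S$. A class of languages is an *antichain* if none of its members is properly contained in another.

A relation on strings is *automatic* if it is recognized by a finite automaton that reads all arguments synchronously, the shorter ones being padded with $\#$. A class $\mathcal{L}=\{L_\alpha:\alpha\in I\}$ is *automatic* if $I$ is regular and the relation $\{(\alpha,x):\alpha\in I,\ x\in L_\alpha\}$ is automatic.

We use one standard fact without proof [KN95, BG00]: given automata for finitely many automatic relations and a first-order sentence about them, possibly with strings as constants, one can decide whether the sentence is true.

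**Lemma 1.** *Suppose $\mathcal{L}=\{L_\alpha:\alpha\in I\}$ is automatic and $\mathcal{S}\subseteq\mathcal{L}$ is finite. Given a finite set $D$ of strings, one can decide whether $D$ is contained in no, exactly one, or more than one language of $\mathcal{L}-\mathcal{S}$. In the second case, one can find an index of that language.*

**Proof.** Write $\alpha\approx\beta$ for the formula $(\forall x)[x\in L_\alpha\Leftrightarrow x\in L_\beta]$. Fix indices $\gamma_1,\ldots,\gamma_k$ for the members of $\mathcal{S}$, and let $\varphi(\alpha)$ be the formula
$$\alpha\in I\ \wedge\ \bigwedge_{x\in D}x\in L_\alpha\ \wedge\ \bigwedge_{j=1}^{k}\alpha\not\approx\gamma_j .$$
Decide the sentences $(\exists\alpha)\,\varphi(\alpha)$ and $(\exists\alpha,\beta)[\varphi(\alpha)\wedge\varphi(\beta)\wedge\alpha\not\approx\beta]$. If only the first is true, search for an $\alpha$ satisfying $\varphi$. ∎

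## 3. Finite Learning in Parallel

A *text* for a language $L$ is a map $T:N\to\Sigma^*\cup\{\#\}$ in which the strings that occur are exactly the members of $L$. We write $T[s]$ for its first $s$ terms and $\mathrm{content}(T[s])$ for the set of strings among them. Note that $T[s]$ extends to a text for any language containing $\mathrm{content}(T[s])$.

**Definition 2.** (Based on [Gol67, KSVW95, JK16]) Suppose $0<m\le n$.

(a) A *learner* is an algorithm which, on input $(T_1[s],\ldots,T_n[s])$, either waits or outputs $n$ conjectures, one for each text. Conjectures are indices in a uniformly recursively enumerable family of languages, the *hypothesis space*. The learner *commits* at the first $s$ at which it does not wait, and these conjectures are final.

(b) A learner $(m,n)$-**TxtFin**-*learns* $\mathcal{L}$ if, on any texts for $n$ pairwise distinct languages of $\mathcal{L}$, it commits, and at least $m$ of its conjectures are correct for their respective texts.

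In [JK16], learners are presented through updates of a memory. The memory is unrestricted for this criterion, so the two formulations are equivalent.

**Definition 3.** (Based on [LZ92, Muk92]) A *characteristic sample* for $A\in\mathcal{K}$ with respect to $\mathcal{K}$ is a finite subset of $A$ that is contained in no other member of $\mathcal{K}$. We call $\mathcal{K}$ *discrete* if each of its members has one.

Every discrete class is an antichain. The converse can fail only because of languages of the following kind.

**Definition 4.** (Based on [JK16]) A language $A\in\mathcal{L}$ is *crowded* (in $\mathcal{L}$) if every finite subset of $A$ is contained in infinitely many members of $\mathcal{L}$.

**Lemma 5.** *Suppose $\mathcal{K}\subseteq\mathcal{L}$ is an antichain with no member crowded in $\mathcal{L}$. Then $\mathcal{K}$ is discrete.*

**Proof.** For $A\in\mathcal{K}$, take a finite $D\subseteq A$ contained in only finitely many members of $\mathcal{L}$. For each $B\in\mathcal{K}-\{A\}$ containing $D$, pick an element of $A-B$. Adding these elements to $D$ gives a characteristic sample for $A$ with respect to $\mathcal{K}$. ∎

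## 4. $(m,n)$-TxtFin-learnability

We begin with necessity. To defeat a learner, we need many languages that can be enlarged simultaneously while staying distinct.

**Definition 6.** Suppose $\mathcal{X}$ is a finite subclass of $\mathcal{K}$. A *lift* of $\mathcal{X}$ in $\mathcal{K}$ is an injective map $f:\mathcal{X}\to\mathcal{K}$ such that $A\subset f(A)$ for all $A\in\mathcal{X}$.

The arrows $A\to f(A)$ form no cycle, and each language has at most one incoming and at most one outgoing arrow. They therefore divide $\mathcal{X}\cup f(\mathcal{X})$ into disjoint chains $B_0\supset B_1\supset\cdots\supset B_t$, where $B_0\notin\mathcal{X}$ and $B_1,\ldots,B_t\in\mathcal{X}$. We call these the *chains of $f$*.

**Lemma 7.** (Based on [GM60]) *Suppose $\mathcal{X}$ has a lift in $\mathcal{K}$, and deleting at most $\mathrm{card}(\mathcal{X})$ languages from $\mathcal{K}$ never leaves an antichain. Then $\mathcal{X}\cup\{Z\}$ has a lift in $\mathcal{K}$ for some $Z\in\mathcal{K}-\mathcal{X}$.*

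**Proof.** We use induction on $\mathrm{card}(\mathcal{X})$, for all $\mathcal{K}$ at once. Let $f$ be the given lift. By hypothesis, $\mathcal{K}-\mathcal{X}$ contains two languages $U\subset V$. If $V$ is not in the range of $f$ (in particular, if $\mathcal{X}=\emptyset$), extend $f$ by $f(U)=V$.

Otherwise, $V=f(W)$ for some $W\in\mathcal{X}$. The hypotheses of the lemma then hold for $\mathcal{X}-\{W\}$ in $\mathcal{K}-\{V\}$. So there is a lift $g$ of $(\mathcal{X}-\{W\})\cup\{Y\}$ in $\mathcal{K}-\{V\}$, for some $Y\notin\mathcal{X}-\{W\}$. If $Y=W$, extend $g$ by $g(U)=V$. If $Y\ne W$, extend $g$ by $g(W)=V$. ∎

The next theorem uses neither automaticity of the class nor computability of the learner.

**Theorem 8.** *Suppose $0<m\le n$, and either $m=1$ or $\mathcal{L}$ has at least $2n-m+1$ languages. If $\mathcal{L}$ is $(m,n)$-**TxtFin**-learnable, then $\mathcal{L}-\mathcal{S}$ is discrete for some $\mathcal{S}\subseteq\mathcal{L}$ of size at most $n-m$.*

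**Proof.** Suppose $\mathbf{M}$ learns $\mathcal{L}$ but no such $\mathcal{S}$ exists. We force $\mathbf{M}$ to make $e=n-m+1$ errors.

First we find a class $\mathcal{C}$ of crowded languages, and a class $\mathcal{X}$ with a lift $f$ in $\mathcal{L}-\mathcal{C}$, such that $\mathrm{card}(\mathcal{C})+\mathrm{card}(\mathcal{X})=e$. If there are at least $e$ crowded languages, let $\mathcal{C}$ consist of $e$ of them and let $\mathcal{X}=\emptyset$. Otherwise, let $\mathcal{C}$ consist of all of them. By Lemma 5 and our assumption, deleting fewer than $e-\mathrm{card}(\mathcal{C})$ languages from $\mathcal{L}-\mathcal{C}$ never leaves an antichain. So, starting from the empty lift, we can apply Lemma 7 exactly $e-\mathrm{card}(\mathcal{C})$ times to get $\mathcal{X}$ and $f$.

The class $\mathcal{C}\cup\mathcal{X}\cup f(\mathcal{X})$ has at most $2e$ members. Choose a class $\mathcal{R}$ of $m-1$ other languages of $\mathcal{L}$. This is possible as $2e+m-1=2n-m+1$, and for $m=1$ there is nothing to choose. Give $\mathbf{M}$ a text $T_A$ for each of the $n$ languages $A\in\mathcal{R}\cup\mathcal{X}\cup\mathcal{C}$. Suppose it commits at step $s$, conjecturing the language $G_A$ on $T_A$.

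We now choose, in the following order, pairwise distinct languages $E_A\in\mathcal{L}$ with $\mathrm{content}(T_A[s])\subseteq E_A$.

(a) For $A\in\mathcal{R}$, let $E_A=A$.

(b) For each chain $B_0\supset\cdots\supset B_t$ of $f$, treat $A=B_j$ for $j=1,\ldots,t$ in turn. All the $j+1$ languages $B_0,\ldots,B_j$ contain $A$. Only $j-1$ of them have been chosen so far, as the chains are disjoint from each other and from $\mathcal{R}$. Of the remaining two, let $E_A$ be one that differs from $G_A$.

(c) For each $A\in\mathcal{C}$ in turn, infinitely many members of $\mathcal{L}$ contain $\mathrm{content}(T_A[s])$. Let $E_A$ be one that differs from $G_A$ and from all earlier choices.

Extend each $T_A[s]$ to a text for $E_A$. On these texts for $n$ distinct members of $\mathcal{L}$, the learner commits at step $s$ to the same conjectures. It is wrong for all $e$ members $A$ of $\mathcal{X}\cup\mathcal{C}$, and hence right on at most $m-1$ texts, a contradiction. ∎

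We turn to sufficiency, which holds for automatic classes of every size.

**Theorem 9.** *Suppose $0<m\le n$ and $\mathcal{L}$ is automatic. If $\mathcal{L}-\mathcal{S}$ is discrete for some $\mathcal{S}\subseteq\mathcal{L}$ of size at most $n-m$, then $\mathcal{L}$ is $(m,n)$-**TxtFin**-learnable, with its own indexing as the hypothesis space.*

**Proof.** Call a finite set *decisive* if at most one language of $\mathcal{L}-\mathcal{S}$ contains it. Finite supersets of decisive sets are decisive. Let $\mathcal{P}$ be the class of languages in $\mathcal{L}$ with no decisive subset. As $\mathcal{L}-\mathcal{S}$ is discrete, $\mathcal{P}\subseteq\mathcal{S}$. The number $p=\mathrm{card}(\mathcal{P})$ is built into the learner as a constant.

The learner waits until at least $n-p$ texts have shown decisive content. On each of these texts it conjectures the language of $\mathcal{L}-\mathcal{S}$ containing that content, if there is one. All other conjectures are arbitrary. By Lemma 1, this is an algorithm.

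Suppose the texts are for $n$ distinct languages of $\mathcal{L}$. At least $n-p$ of these languages lie outside $\mathcal{P}$. Their texts eventually show decisive content, so the learner commits.

Consider the texts with decisive content at that moment. None of them is for a language in $\mathcal{P}$, so at most $\mathrm{card}(\mathcal{S})-p$ of them are for languages in $\mathcal{S}$. The others are for languages in $\mathcal{L}-\mathcal{S}$, and thus receive correct conjectures. Their number is at least
$$(n-p)-(\mathrm{card}(\mathcal{S})-p)=n-\mathrm{card}(\mathcal{S})\ge m.$$
∎

Together, the two theorems give the characterization.

**Corollary 10.** [JK16] *Suppose $0<m\le n$ and $\mathcal{L}$ is automatic. Suppose either $m=1$ or $\mathcal{L}$ has at least $2n-m+1$ languages. Then the following are equivalent.*

*(a) $\mathcal{L}$ is $(m,n)$-**TxtFin**-learnable.*

*(b) For some $\mathcal{S}\subseteq\mathcal{L}$ with $\mathrm{card}(\mathcal{S})\le n-m$, all members of $\mathcal{L}-\mathcal{S}$ have characteristic samples with respect to $\mathcal{L}-\mathcal{S}$.*

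For $m\ge2$, the bound $2n-m+1$ cannot be lowered, as the class in Remark 15 of [JK16] shows. Our last remark is not part of the proof. It explains why a combinatorial step such as Lemma 7 is to be expected in any proof of necessity.

**Remark 11.** Theorem 8 implies Dilworth's theorem [Dil50] that a finite partial order whose largest antichain has size $w$ can be divided into $w$ chains. Represent the order as a class $\mathcal{L}$ of finite languages under inclusion, and let $n=\mathrm{card}(\mathcal{L})-w$. We may assume $n>0$. Deleting fewer than $n$ languages never leaves an antichain, so $\mathcal{L}$ is not $(1,n)$-**TxtFin**-learnable.

Consider the learner that waits until the contents it has seen are $n$ distinct members of $\mathcal{L}$, and conjectures these. It commits on all texts for $n$ distinct members of $\mathcal{L}$, so on some such input all its conjectures are wrong. Mapping each conjectured language to the true one is then a lift with $n$ arrows. These arrows divide $\mathcal{L}$ into $\mathrm{card}(\mathcal{L})-n=w$ chains, where languages touched by no arrow count as one-element chains.

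## 5. Conclusion

We have given a short proof of the Jain–Kinber characterization of finite $(m,n)$-learnability, including the exact bound on the size of the class and the unrestricted case $m=1$. The proof shows directly why only the difference $n-m$ matters for large classes. Each deleted language costs the learner at most one text, either by delaying it or by misleading it. If $n-m$ deletions do not suffice, then $n-m+1$ errors can be forced on a single input. Automaticity enters only through Lemma 1, so the characterization also holds for every indexed family that satisfies the conclusion of that lemma.
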